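# The optimal ratio for generalized min-sum \(k\)-clustering with fixed \(k\) is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the partitioning of an \(n\)-element set into \(k\) clusters of minimum total cost. The cost of a cluster is available through a value oracle, and it is monotone, zero on singletons, and subadditive on intersecting sets. Levin gave a 2-approximation for fixed \(k\) and stated that this ratio is optimal. We show that the optimal ratio is \(3/2\) for every fixed \(k\ge2\). A deterministic algorithm attains it in time \(n^{O(k^4)}\), whereas every smaller ratio requires \(2^{\Omega(n)}\) queries, even for randomized algorithms that may return \(n/2\) clusters. We also prove that, for fixed \(k\ge3\), every ratio below \(5/2\) requires \(\Omega((n/\log n)^{\lceil (k-2)/5\rceil})\) queries. Thus the exponent must grow with \(k\) even for a 2-approximation. Both lower bounds are unconditional.

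**Keywords:** clustering, value oracles, diversities, approximation algorithms, query complexity.

## 1 Introduction

Let \(E\) be a set of \(n\) elements. A *cost function* is a map \(c:2^E\to\mathbb R_{\ge0}\) with three properties:

1. \(c(S)=0\) whenever \(|S|\le1\).
2. \(c(S')\le c(S)\) whenever \(S'\subseteq S\).
3. \(c(S\cup S')\le c(S)+c(S')\) whenever \(S\cap S'\ne\emptyset\).

In the \(k\) MIN-SUM problem, introduced by Levin [8], an oracle returns \(c(S)\) for any requested set \(S\) in unit time. We seek a partition of \(E\) into \(k\) blocks whose total cost is as small as possible. Throughout, \(2\le k\le n\). It suffices to find a partition into at most \(k\) blocks, since splitting off a singleton never increases the cost. Except that they may vanish on larger sets, these cost functions are the *diversities* of Bryant and Tupper [2].

The best-known special case is the SUM OF DIAMETERS problem, in which \(c(S)\) is the diameter of \(S\) in a metric. For fixed \(k\), Doddi et al. [3] gave a 2-approximation, and Behsaz and Salavatipour [1] gave an exact polynomial-time algorithm. Recently Grandoni, Gupta and Yadav [5] obtained a \((1+\varepsilon)\)-approximation in time \((1/\varepsilon)^kn^{O(1)}\). A diameter is determined by the costs of pairs, so these results do not carry over to general cost functions.

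For general cost functions and fixed \(k\), Levin [8, Theorem 5] gave a 2-approximation that enumerates \(n^{2k}\) guesses. To our knowledge this is the best published ratio. He also stated a lower bound of 2 [8, Theorems 9 and 10], which appeared to settle the question. However, the function used for that bound violates Property 3. It gives cost 1 to two complementary sets and to every pair, and cost 4 to \(E\). Joining the two sets by a pair shows that Property 3 would force \(c(E)\le3\). The statement of the bound fails as well: a small change to Levin's own algorithm gives the ratio \(2-1/k\) (Proposition 2).

We determine the correct threshold. It equals \(3/2\) for every fixed \(k\ge2\), so in particular it does not tend to 2 as \(k\) grows. The upper bound follows from a structural result. From the costs of sets with at most \(2k-1\) elements, one can compute a list of \(n^{O(k^4)}\) partitions that contains a coarsening of *every* \(k\)-partition, at no more than \(3/2\) times its cost.

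Several of our tools have familiar origins. The lower bounds hide a random partition behind an oracle whose answers are predictable. This is the approach taken in [8], and by Svitkina and Fleischer [10] for submodular functions. Lemma 6 is an instance of the Sauer–Shelah argument for multivalued functions (see Natarajan [9]), and our use of it resembles the enumeration of sparse-dense partitions by Feder et al. [4]. The families \(\mathcal A_q\) below are a form of local consistency test, as in the pebble games for constraint satisfaction [7].

**Paper outline.** Section 2 gives the \(3/2\)-approximation algorithm. In Section 3 we prove that a smaller ratio needs exponentially many queries. We then show that, for any ratio below \(5/2\), the exponent of \(n\) in the number of queries must grow linearly with \(k\). Section 4 lists the remaining questions.

## 2 Approximation algorithms for fixed \(k\)

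Write \([k]=\{1,\dots,k\}\). For the analysis, fix an arbitrary *target partition* of \(E\) into nonempty blocks \(O_1,\dots,O_k\). The *label* \(\ell(x)\) is the index of the block containing \(x\). For \(G\subseteq[k]\) let \(O_G=\bigcup_{i\in G}O_i\).

A *grouping* is a partition \(\Pi\) of \([k]\) into nonempty *groups*. It defines the coarsening \(\{O_G:G\in\Pi\}\) of the target. We call \(\Pi\) *good* if
\[
c(O_G)\le\frac32\sum_{i\in G}c(O_i)\qquad\text{for every }G\in\Pi. \tag{1}
\]

### 2.1 Merging along pairs

A family of nonempty sets is *connected* if its intersection graph is connected.

**Lemma 1** *If \(S_1,\dots,S_m\) is a connected family, then \(c(\bigcup_jS_j)\le\sum_jc(S_j)\).*

**Proof.** Order the sets so that each one after the first meets an earlier one, and apply Property 3 repeatedly. ■

The next proposition uses the algorithm and the spanning tree argument of [8, Section 3.1]. We only specify the root of each tree and add a step that tries all unions of the computed blocks.

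**Proposition 2** *The \(k\) min-sum problem has a \((2-1/k)\)-approximation algorithm with running time \(n^{O(k)}\).*

**Proof.** Let the target be optimal. Guess \(r_i\in O_i\) and \(R_i=\max_{x\in O_i}c(\{r_i,x\})\) for each \(i\). Put \(r_i\) in a block \(U_i\). Put every other element \(x\) in a block \(U_i\) with \(c(\{r_i,x\})\le R_i\), choosing \(R_i\) as small as possible. Evaluate all coarsenings of \(U_1,\dots,U_k\), and return the cheapest partition found over all guesses.

For the right guess, join distinct labels \(i,j\) if there is an element \(x\in U_i\cap O_j\). Then \(c(\{r_i,x\})\le R_i\le R_j\), so a pair of cost at most \(\min\{c(O_i),c(O_j)\}\) meets both target blocks. Each component \(G\) of this graph satisfies \(\bigcup_{i\in G}U_i=O_G\). Root a spanning tree of \(G\) at its most expensive target block, and charge each edge to its child. Lemma 1 gives \(c(O_G)\le(2-1/|G|)\sum_{i\in G}c(O_i)\). ■

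### 2.2 Connectors

In Proposition 2 almost every block pays for a connection. To halve this payment, we merge blocks only when two disjoint sets of them can each pay for all the connections.

Choose \(r_i\in O_i\), and let
\[
w_i=\max\{c(T):T\subseteq O_i,\ |T|\le2k-1\}\le c(O_i).
\]
The algorithm guesses these \(2k\) values. Each \(w_i\) is the cost of a nonempty set of at most \(2k-1\) elements, so there are at most \(n^{2k^2}\) guesses. Statements that involve the target refer to the right guess.

A *system of connectors*, or simply a *system*, is a tuple \(W=(W_1,\dots,W_k)\) with \(r_i\in W_i\subseteq E\). The sets need not be disjoint. The *size* of \(W\) is \(\sum_i(|W_i|-1)\), and \(W\) is *cheap* if \(c(W_i)\le w_i\) for all \(i\). We write \(W+(x,a)\) for the system obtained by inserting \(x\) into \(W_a\). The initial system is \(W^0=(\{r_1\},\dots,\{r_k\})\).

A system \(W\) *supports* a grouping \(\Pi\) if the labels can be colored red and blue so that, for every \(G\in\Pi\), both families
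\[
\{O_i:i\in G\}\cup\{W_i:i\in G\text{ red}\},\qquad
\{O_i:i\in G\}\cup\{W_i:i\in G\text{ blue}\}
\]
are connected. For example, \(W^0\) supports the grouping into \(k\) singletons. Support depends on the target, and the algorithm never tests it.

**Lemma 3** *A grouping supported by a cheap system is good.*

**Proof.** In each group \(G\), one of the two colors carries at most half of \(\sum_{i\in G}w_i\). Apply Lemma 1 to the family of that color. Its union contains \(O_G\), and \(w_i\le c(O_i)\), so (1) follows. ■

**Lemma 4** *Let \(W\) support \(\Pi\), and let \(G,H\in\Pi\) be distinct. If \(a\in G\), \(b\in H\), \(x\in O_H\) and \(y\in O_G\), then \(W+(x,a)+(y,b)\) supports the grouping obtained by merging \(G\) and \(H\).*

**Proof.** The colors within any one group may be interchanged, so assume that \(a\) is red and \(b\) is blue. Enlarging a set preserves connectivity. The set \(W_a\cup\{x\}\) joins the red family of \(G\) to that of \(H\), and \(W_b\cup\{y\}\) joins their blue families. ■

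### 2.3 Domains and rigid maps

A *domain* \(D\) assigns a set of labels \(D(x)\subseteq[k]\) to each \(x\in E\). It is *correct* if \(\ell(x)\in D(x)\) for all \(x\). We write \(D'\subseteq D\) for pointwise inclusion.

For a domain \(D\), define the following families of systems.

- \(\mathcal A_1(D)\) consists of all cheap systems of size at most \(2(k-1)\).
- For \(2\le q\le k\), the family \(\mathcal A_q(D)\) consists of the systems \(W\) of size at most \(2(k-q)\) such that, for all \(x,y\in E\), there are \(a\in D(x)\) and \(b\in D(y)\) with
\[
W+(x,a)+(y,b)\in\mathcal A_{q-1}(D).
\]

There are at most \((kn)^{2k-2}\) systems of size at most \(2k-2\). Hence these families can be computed in time \(n^{O(k)}\) from the costs of sets with at most \(2k-1\) elements.

**Lemma 5** *Every member of \(\mathcal A_q(D)\) is cheap. If \(D'\subseteq D\), then \(\mathcal A_q(D')\subseteq\mathcal A_q(D)\). If \(D\) is correct, then \(W^0\in\mathcal A_k(D)\).*

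**Proof.** The first two claims follow by induction on \(q\), using Property 2 for the first. For the third, we show that \(\mathcal A_q(D)\) contains every system of size at most \(2(k-q)\) with \(W_i\subseteq O_i\) for all \(i\). For \(q=1\) this follows from the definition of \(w_i\). In the induction step take \(a=\ell(x)\) and \(b=\ell(y)\). ■

Order the elements as \(x_1,\dots,x_n\), and let \(E_t=\{x_1,\dots,x_t\}\) for \(0\le t\le n\). Let \(\Pi\) have \(q\ge2\) groups, and let \(W\) have size at most \(2(k-q)\). A map \(f:E_t\to\Pi\) is *\((D,W)\)-rigid* if the following hold for all \(x,y\in E_t\) with \(f(x)\ne f(y)\):

- **(R1)** \(W+(x,a)+(y,b)\in\mathcal A_{q-1}(D)\) for some \(a\in f(x)\), \(b\in f(y)\).
- **(R2)** \(W+(x,a)+(y,b)\notin\mathcal A_{q-1}(D)\) for all \(a\in f(y)\), \(b\in f(x)\).

Thus two elements can be placed in their assigned groups, but they cannot trade groups. Rigidity can be tested without knowing the target.

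**Lemma 6** *For given \(D,W,\Pi\) and \(t\), there are at most \((t+1)^{\binom q2}\) rigid maps \(E_t\to\Pi\). They can be listed in time \(n^{O(k^2)}\).*

**Proof.** Say that \(f\) and \(f'\) *cross* if \(f(x)=f'(y)\ne f(y)=f'(x)\) for some \(x,y\). Two rigid maps cannot cross, since (R1) for \(f\) would contradict (R2) for \(f'\).

Let \(F\) be any family of maps \(E_t\to\Pi\), no two of which cross. Call a pair of distinct groups \(\{G,H\}\) *disputed* if \(f(x)=G\) and \(f'(x)=H\) for some \(x\) and some \(f,f'\in F\). We prove by induction on \(t\) that if at most \(d\) pairs are disputed, then \(|F|\le(t+1)^d\). This is clear for \(t=0\).

For \(t\ge1\), let \(F'\) be the family of restrictions to \(E_{t-1}\). For each disputed pair \(\{G,H\}\), let \(F_{GH}\) consist of the members of \(F'\) that extend into \(F\) both by \(x_t\mapsto G\) and by \(x_t\mapsto H\). The pair \(\{G,H\}\) is not disputed in \(F_{GH}\). Indeed, if \(f(x)=G\) and \(f'(x)=H\) there, then extending \(f\) by \(H\) and \(f'\) by \(G\) gives two crossing members of \(F\).

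A member of \(F'\) with \(m\) extensions lies in \(\binom m2\ge m-1\) of the families \(F_{GH}\). Therefore
\[
|F|\le|F'|+\sum_{\{G,H\}}|F_{GH}|\le t^d+d\,t^{d-1}\le(t+1)^d .
\]

Finally, restricting a rigid map to a shorter prefix preserves rigidity. So we can list the rigid maps for \(t=0,1,\dots,n\) in turn, by testing all one-element extensions of the previous list. ■

### 2.4 The algorithm

For \(f:E_t\to\Pi\), let \(D\wedge f\) be the domain that equals \(D(x)\cap f(x)\) for \(x\in E_t\), and \(D(x)\) elsewhere. The algorithm considers coarsenings with \(1,2,\dots,k\) blocks in turn. Partial maps found in one stage narrow the domains used in the next.

**Algorithm 7**

1. Initialize a list \(\mathcal L\) with the partition \(\{E\}\).
2. For each guess of \((r_i,w_i)_{i\in[k]}\), let \(\mathcal D_1\) consist of the domain that is identically \([k]\), and let \(\mathcal D_2,\dots,\mathcal D_k\) be empty. For \(q=2,\dots,k\) and each \(D\in\mathcal D_{q-1}\), do the following.

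   (a) Compute the set \(\mathcal R\) of all \((D,W)\)-rigid maps \(E_t\to\Pi\), over all \(0\le t\le n\), all \(\Pi\) with \(q\) groups, and all \(W\) of size at most \(2(k-q)\).

   (b) For each map in \(\mathcal R\) defined on all of \(E\), add the partition into its nonempty fibers to \(\mathcal L\).

   (c) Let \(\mathcal R^+\) be the set of maps \(E_t\to\Pi\), \(1\le t\le n\), whose restriction to \(E_{t-1}\) is in \(\mathcal R\). Add to \(\mathcal D_q\) every domain \(D\wedge f_1\wedge\dots\wedge f_s\) with \(0\le s\le k-1\) and \(f_1,\dots,f_s\in\mathcal R^+\).
3. Evaluate all partitions in \(\mathcal L\), and return the cheapest.

Call a domain \(D\) *\(q\)-clean* if it is correct and no member of \(\mathcal A_q(D)\) supports a grouping with exactly \(q\) groups.

**Lemma 8** *Let \(2\le q\le k\), and suppose that \(\mathcal D_{q-1}\) contains a \((q-1)\)-clean domain \(D\). Then either the coarsening defined by some good grouping is added to \(\mathcal L\), or \(\mathcal D_q\) contains a \(q\)-clean domain.*

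**Proof.** For a grouping \(\Pi\) with \(q\) groups, let \(f_{\Pi,t}:E_t\to\Pi\) send \(x\) to the group containing \(\ell(x)\). Say that \(\Pi\) *survives at \(t\)* if it is supported by some \(W\in\mathcal A_q(D\wedge f_{\Pi,t})\).

We claim that in this case \(f=f_{\Pi,t}\) is \((D,W)\)-rigid. Take \(x,y\in E_t\) with \(f(x)\ne f(y)\). By the definition of \(\mathcal A_q\) and Lemma 5, there are \(a\in f(x)\) and \(b\in f(y)\) such that
\[
W+(x,a)+(y,b)\in\mathcal A_{q-1}(D\wedge f)\subseteq\mathcal A_{q-1}(D).
\]
This proves (R1). If instead \(a\in f(y)\) and \(b\in f(x)\), then by Lemma 4 the system \(W+(x,a)+(y,b)\) supports a grouping with \(q-1\) groups. Since \(D\) is \((q-1)\)-clean, this system is not in \(\mathcal A_{q-1}(D)\). This proves (R2), and the claim follows.

If some \(\Pi\) survives at \(n\), then Step 2(b) adds its coarsening to \(\mathcal L\). Moreover, \(\Pi\) is good by Lemmas 3 and 5, and we are done.

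Otherwise, for each \(\Pi\) with \(q\) groups, let \(t(\Pi)\) be the least \(t\) at which \(\Pi\) does not survive, and put \(f_\Pi=f_{\Pi,t(\Pi)}\). Let \(D'\) be obtained from \(D\) by applying \(\wedge f_\Pi\) for all these groupings. The domain \(D'\) is correct. For each \(\Pi\) we have \(\mathcal A_q(D')\subseteq\mathcal A_q(D\wedge f_\Pi)\), so no member of \(\mathcal A_q(D')\) supports \(\Pi\). Thus \(D'\) is \(q\)-clean.

It remains to show that Step 2(c) produces \(D'\). A map with \(t(\Pi)=0\) imposes no restriction. If \(t(\Pi)\ge1\), then \(\Pi\) survives at \(t(\Pi)-1\), so the claim gives \(f_\Pi\in\mathcal R^+\).

Scan the groupings with \(t(\Pi)\ge1\) in nonincreasing order of \(t(\Pi)\). Keep a grouping if it separates two labels that no previously kept grouping separates. Each kept grouping increases the number of classes in the common refinement, so at most \(k-1\) are kept.

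Suppose that \(\Pi\) is discarded, and let \(x\in E_{t(\Pi)}\). The maps of all previously kept groupings are defined at \(x\). The intersection of their values is the class of \(\ell(x)\) in their common refinement, and this class is contained in \(f_\Pi(x)\). So \(f_\Pi\) imposes no further restriction. The kept maps alone therefore give \(D'\), and \(D'\in\mathcal D_q\). ■

**Theorem 9** *Algorithm 7 is deterministic and runs in time \(n^{O(k^4)}\). It builds \(\mathcal L\) using only the costs of sets with at most \(2k-1\) elements. For every partition \(O_1,\dots,O_k\) of \(E\), the list contains a coarsening satisfying (1). In particular, for fixed \(k\) it is a polynomial-time \(3/2\)-approximation algorithm for the \(k\) min-sum problem.*

**Proof.** Consider the right guess for the target, and suppose that \(\mathcal L\) contains no coarsening defined by a good grouping. Since \(\{E\}\in\mathcal L\), the grouping with one group is not good. By Lemma 3, the domain in \(\mathcal D_1\) is then 1-clean. Repeated use of Lemma 8 gives a \(k\)-clean domain \(D\). But \(W^0\in\mathcal A_k(D)\) by Lemma 5, and \(W^0\) supports the grouping into \(k\) singletons. This is a contradiction. The approximation ratio follows by taking an optimal target and summing (1) over the groups.

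For any guess, Lemma 6 and \(k\le n\) show that \(\mathcal R\) and \(\mathcal R^+\) have size \(n^{O(k^2)}\), and that they can be computed in this time. Hence \(|\mathcal D_q|\le n^{O(k^3)}|\mathcal D_{q-1}|\). With \(k-1\) stages and at most \(n^{2k^2}\) guesses, the total time is \(n^{O(k^4)}\). Before Step 3 the oracle is needed only for the guesses and for the families \(\mathcal A_q\). ■

## 3 Lower bounds

The algorithms in this section may be randomized and adaptive, and only their queries are counted. Both bounds use the following standard argument.

**Lemma 10** *Let \(g\) be a fixed set function, and let \(c\) be a random cost function with \(\Pr[c(S)\ne g(S)]\le\delta\) for every \(S\). Suppose that an algorithm makes at most \(Q\) queries, and that every partition it is allowed to return has \(g\)-cost at least \(\gamma\). Then, for some \(c\) in the support of the distribution, it returns a partition of cost below \(\gamma\) with probability at most \((Q+n)\delta\).*

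**Proof.** Fix the random bits and run the algorithm with the answers of \(g\), stopping it if it attempts more than \(Q\) queries. Its queries and output blocks form a collection of at most \(Q+n\) sets that does not depend on \(c\). With probability at least \(1-(Q+n)\delta\), the functions \(c\) and \(g\) agree on this collection. The run on \(c\) is then the same, and its output costs at least \(\gamma\). Averaging over the random bits and then choosing \(c\) proves the claim. ■

In both constructions, elements are placed independently and uniformly in one of two sets \(A\) and \(B\). Put
\[
\mu(S)=\min\{|S\cap A|,|S\cap B|\}.
\]
For a positive integer \(p\) and a fixed set \(S\) of such elements,
\[
\Pr[\mu(S)=0]\le2^{-p}\ \text{ if }|S|>p,\qquad
\Pr[\mu(S)\le p]\le2e^{-p/2}\ \text{ if }|S|\ge4p. \tag{2}
\]
The second estimate uses Hoeffding's inequality [6], by which a sum of \(s\) independent fair bits is at most \(s/4\) with probability at most \(e^{-s/8}\).

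We also need the following observation:

(∗) Suppose that \(S\cap S'\neq\emptyset\), and that each of \(S,S'\) has at most \(p\) elements or has \(\mu=0\). Then \(\mu(S\cup S')\le p\).

Indeed, if both sets have at most \(p\) elements, their union has at most \(2p\). If one has at most \(p\) elements and the other lies in one side, their union has at most \(p\) elements in the opposite side. If each lies in one side, it is the same side, because they intersect.

### 3.1 Ratios below 3/2

**Theorem 11** *Let \(k\ge2\), \(n\ge\max\{2k,k+8\}\) and \(p=\lfloor(n-k)/8\rfloor\). Consider an algorithm that makes at most \(Q\) queries and returns at most \(n/2\) blocks. There is an \(n\)-element instance of the \(k\) min-sum problem with optimum at most 2 on which the output costs at least 3 with probability at least \(1-2(Q+n)e^{-p/2}\). Thus, for fixed \(k\), every ratio below \(3/2\) requires \(2^{\Omega(n)}\) queries, whether it is to hold in expectation or with constant probability.*

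**Proof.** As in [8], designate \(k-2\) elements as dummies. Split the other elements randomly into \(A\) and \(B\). A set with at least two elements that contains a dummy has cost 3. For every other set use the first applicable line of
\[
c(S)=\begin{cases}
0&\text{if }|S|\le1,\\
1&\text{if }|S|\le p\text{ or }\mu(S)=0,\\
2&\text{if }|S|\le4p\text{ or }\mu(S)\le p,\\
3&\text{otherwise.}
\end{cases}
\]
Property 1 is immediate. Property 2 holds because each condition is inherited by subsets. Property 3 is trivial if one of the two sets is a singleton, or if their costs sum to at least 3. In the remaining case both cost 1, and (∗) applies. The partition into \(A\), \(B\) and the individual dummies costs at most 2.

Define \(g\) in the same way, but delete the two alternatives involving \(\mu\). By (2), \(\Pr[c(S)\ne g(S)]\le2e^{-p/2}\) for every \(S\). In a partition of \(g\)-cost at most 2, the blocks that are not singletons cover at most \(4p<n/2\) elements. Such a partition has more than \(n/2\) blocks. Lemma 10 with \(\gamma=3\) completes the proof. ■

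### 3.2 Ratios below 5/2

The exponents in Proposition 2 and Theorem 9 grow with \(k\). To show that this is necessary, we hide the \(k-2\) singleton blocks as well. A small query is unlikely to contain many of them, and a very large query is unlikely to omit many of them. On queries of intermediate size, their effect is masked by the cost of joining \(A\) to \(B\).

**Theorem 12** *Fix \(k\ge3\) and \(\rho<5/2\). An algorithm for the \(k\) min-sum problem that returns a \(\rho\)-approximate solution with probability at least \(1/2\) on every instance makes*
\[
\Omega\big((n/\log n)^{\lceil(k-2)/5\rceil}\big)
\]
*queries in the worst case, where the implicit constant depends on \(k\).*

**Proof.** Put \(h=\lfloor(k-3)/5\rfloor\), so that \(k-2\ge5h+1\) and \(h+1=\lceil(k-2)/5\rceil\). Put \(p=\lceil2k\ln n\rceil\), and take \(n\) large enough that \(n>8p+k\). Note that \(p\ge k\).

Split all of \(E\) randomly into \(A\) and \(B\). Independently, choose a uniformly random set \(Z\) of \(k-2\) elements. Write \(z(S)=|S\cap Z|\) and \(\bar S=E\setminus S\). Define \(c\) by the first applicable line of
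\[
c(S)=\begin{cases}
0&\text{if }|S|\le1,\\
1&\text{if }z(S)\le h\text{ and }\big(|S|\le p\text{ or }\mu(S)=0\big),\\
2&\text{if }z(S)\le2h\text{ and }\big(|S|\le4p\text{ or }\mu(S)\le p\big),\\
3&\text{if }z(S)\le3h\text{ or }\big(|\bar S|\ge4p\text{ and }\mu(\bar S)\ge p\big),\\
4&\text{if }z(S)\le4h\text{ or }|\bar S|\ge p,\\
5&\text{otherwise.}
\end{cases}
\]
Property 1 is immediate, and Property 2 holds because every condition is inherited by subsets. For Property 3 it suffices to consider intersecting sets \(S,S'\) whose costs are positive and sum to at most 4.

- If the costs are \((1,1)\), then \(z(S\cup S')\le2h\), and (∗) gives \(c(S\cup S')\le2\).
- If they are \((1,2)\) or \((2,2)\), then \(z(S\cup S')\) is at most \(3h\) or \(4h\), respectively, which suffices.
- If they are \((1,3)\) and \(z(S')\le3h\), then \(z(S\cup S')\le4h\), so the union costs at most 4.
- If they are \((1,3)\) and \(z(S')>3h\), then \(E\setminus S'\) has at least \(4p\) elements, including at least \(p\) from each side. The set \(S\) has at most \(p\) elements or lies in one side. Hence at least \(p\) elements remain outside \(S\cup S'\), and the union costs at most 4.

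Thus \(c\) is a cost function. The partition into \(A\setminus Z\), \(B\setminus Z\) and the singletons of \(Z\) costs at most 2.

Define \(g\) by the first applicable line of
\[
g(S)=\begin{cases}
0&\text{if }|S|\le1,\\
1&\text{if }|S|\le p,\\
2&\text{if }|S|\le4p,\\
3&\text{if }|S|\le n-4p,\\
4&\text{if }|S|\le n-p,\\
5&\text{otherwise.}
\end{cases}
\]
Consider at most \(k\) disjoint sets of total \(g\)-cost at most 4. If one has cost 4, they cover at most \(n-p+k-1\) elements. If one has cost 3, they cover at most \(n-3p+k\). Otherwise they cover at most \(8p+k\). All three numbers are smaller than \(n\), so every feasible partition has \(g\)-cost at least 5.

For a fixed set \(T\) with \(|T|\le4p\), a union bound over its \((h+1)\)-element subsets gives
\[
\Pr[z(T)>h]\le(4pk/n)^{h+1}. \tag{3}
\]
Now fix \(S\) with \(|S|\ge2\). In each range of sizes, the following condition ensures \(c(S)=g(S)\).

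| Size of \(S\) | Sufficient condition |
|---|---|
| at most \(p\) | \(z(S)\le h\) |
| from \(p+1\) to \(4p\) | \(z(S)\le h\) and \(\mu(S)>0\) |
| from \(4p+1\) to \(n-4p\) | \(\mu(S)>p\) and \(\mu(\bar S)>p\) |
| more than \(n-4p\) | \(z(\bar S)\le h\) |

For the last row, note that \(z(\bar S)\le h\) implies \(z(S)\ge k-2-h>4h\). By (2) and (3),
\[
\Pr[c(S)\ne g(S)]\le\delta:=(4pk/n)^{h+1}+4e^{-p/2}=O\big((\log n/n)^{h+1}\big).
\]
A \(\rho\)-approximate solution costs less than 5. Lemma 10 therefore gives \((Q+n)\delta\ge1/2\). Here the output has at most \(k\) blocks, so the same proof gives \((Q+k)\delta\ge1/2\), which is the stated bound. ■

In particular, no algorithm with \(\varphi(k)\,n^{O(1)}\) queries, for any function \(\varphi\), achieves a ratio below \(5/2\) for all \(k\). This contrasts with the approximation scheme of [5] for diameters.

## 4 Concluding remarks

For every fixed \(k\ge2\), Theorems 9 and 11 show that \(3/2\) is the best ratio obtainable in polynomial time, and also with polynomially many queries and unlimited computation. For ratios in \([2,5/2)\), Proposition 2 and Theorem 12 show that the optimal exponent of \(n\) in the number of queries is \(\Theta(k)\).

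Two questions remain. At the ratio \(3/2\), our bounds place the optimal exponent between \(\Omega(k)\) and \(O(k^4)\), and we do not know whether it is linear. We also do not know the best ratio obtainable with \(\varphi(k)\,n^{O(1)}\) queries.
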